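\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage[noadjust,sort]{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{problem}[definition]{Problem}

\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\bar{\beta}}
\newcommand{\ld}{\underline{\delta}}
\newcommand{\ud}{\bar{\delta}}
\newcommand{\Cl}{\mathsf{K}}
\DeclareMathOperator{\diag}{diag}
\newenvironment{proofof}[1]{\par\noindent\hspace{2em}{\itshape Proof of #1: }}{\hfill$\blacksquare$\par}

\title{\LARGE \bf
Accurate Positive Linear Bounds for SIS Epidemics\\
on Arbitrary Temporal Networks Need Exponentially Many States}
\author{Claude}
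\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a linear system can bound an SIS epidemic on a temporal network. Ogura and Harada allocate containment resources by replacing the epidemic on $n$ nodes with an $n$-dimensional positive linear system that is switched by the current contact graph. We show that no system of this kind is accurate in the worst case unless its dimension is exponential. Let the rates lie in fixed positive intervals, fix $\epsilon>0$, and let $n$ be large. Then every such system that has at most $e^{cn}$ states and bounds an infection probability on all temporal networks reports at least $1-\epsilon$ on some network where the epidemic survives with probability at most $\epsilon$. This is optimal up to the constant $c>0$, since $2^n$ states describe the epidemic exactly. Without positivity, the same conclusion holds up to $e^{c\sqrt n}$ states. For positive systems with at most $\exp(n^\alpha)$ states, $\alpha<1/2$, we also find networks where the epidemic decays at nearly the fastest possible rate while the bound certifies only a vanishing rate. Consequently, an allocation method whose bound is of one of these sizes and is monotone in the rates can reject every allocation although no investment is needed.
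\end{abstract}

\section{INTRODUCTION}

Linear upper bounds are a basic tool for controlling epidemics on networks. The susceptible--infected--susceptible (SIS) model on $n$ nodes is a Markov process with $2^n$ states, but its infection probabilities are dominated by a positive linear system with only $n$ states~\cite{Ganesh,VanMieghem}. For \emph{static} networks, Preciado et al.~\cite{Preciado} used this system to distribute vaccines and antidotes by geometric programming. Because the bound can be loose, larger positive systems have been proposed. Ogura and Preciado~\cite{OguraPreciado} obtained a strictly better bound on the decay rate from a system with $n^2$ states, and Masuda et al.~\cite{Masuda} obtained another from the non-backtracking matrix. Exact reductions are available for graphs with many symmetries~\cite{Simon}.

On \emph{temporal} networks, the linear system is switched by the current contact graph. The spectral radius of its transition matrix is a standard criterion for extinction~\cite{Prakash,Valdano}. Ogura and Harada~\cite{OguraHarada} showed that its positivity turns finite-horizon resource allocation into a convex feasibility problem. Their condition is sufficient but not necessary, and the progress on static networks suggests tightening it with a larger positive system. To our knowledge, it has not been determined how large such a system must be. Realization theory~\cite{CarlylePaz,Petreczky} characterizes the dimension needed to reproduce an output exactly, and a recent lower bound for summaries of spreading processes~\cite{Pozar} also concerns exact descriptions. Neither limits systems that only have to stay above the true probability.

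In this paper, we determine the required dimension up to a constant in the exponent, for rates in fixed positive intervals. A positive system that is valid on all temporal networks needs $e^{\Omega(n)}$ states merely to avoid reporting almost certain infection when the epidemic is almost certainly extinct. The states need not be moments or have any other meaning, and the system matrix may depend arbitrarily on the time and on the current graph. We also prove a bound of $e^{\Omega(\sqrt n)}$ without positivity, and a nearly maximal error in the decay rate for smaller systems. All the results are unconditional worst-case statements.

The proof plays two contact patterns against each other. A \emph{relay} passes the infection only if two sets of nodes intersect. A small system either overlooks some closed relay or can be made to double its output. A \emph{gate} also obstructs the infection when closed, but closing it lowers the output of an $N$-dimensional system by a factor of at most $N^2$. Hence $2\log_2N$ doublings pay for one closed gate. The estimate for a single relay (Lemma~\ref{lem:rank}) is a variant of known lower bounds for set intersection, due to Klauck~\cite{Klauck} in the nonnegative case (see also~\cite{Kol}) and to Razborov~\cite{Razborov} in the signed case. We prove the form that we need using the information-theoretic method of~\cite{BarYossef,BravermanMoitra} and the polynomial methods of~\cite{Sherstov,NisanSzegedy}.

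The rest of the paper proceeds as follows. Section~\ref{sec:setting} describes the model and the class of linear bounds. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\subsection{Mathematical Preliminaries}

We write $[K]=\{1,\dots,K\}$ and $x_+=\max(x,0)$. Logarithms are natural unless a base is shown. For vectors, $\|\cdot\|$ is the $\ell_1$-norm, and products, inequalities, absolute values, maxima, and minima are taken entry-wise. The spectral norm of a matrix is $\|\cdot\|_2$. A square matrix is Metzler if its off-diagonal entries are nonnegative. Linear systems with Metzler coefficients have nonnegative transition matrices.

All graphs are undirected and unweighted, with node set $V=\{v_1,\dots,v_n\}$. For $X\subset V$, let $\Cl(X)$ be the graph in which $X$ is a clique and all other nodes are isolated.

\section{PROBLEM SETTING}\label{sec:setting}

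We first recall the epidemic model of~\cite{OguraHarada}, and then say what we require of a linear bound.

\subsection{SIS Model over Temporal Networks}

A \emph{temporal network} is a right-continuous, piecewise-constant function $\mathcal G$ from an interval $[0,T]$ to the set of graphs. We call its constant pieces \emph{snapshots}. An infected node $v_i$ recovers at rate $\delta_i$. A susceptible node $v_i$ becomes infected at $\beta_i$ times the number of its infected neighbors in $\mathcal G(t)$. The rates are \emph{admissible} if
\begin{equation*}
0<\lb\le\beta_i\le\ub,\qquad 0<\ld\le\delta_i\le\ud
\end{equation*}
for all $i$. The four limits are fixed and do not depend on $n$, and all constants below may depend on them. The homogeneous case $\lb=\ub$, $\ld=\ud$ is included. We call $(\beta_i,\delta_i)=(\ub,\ld)$ the \emph{nominal} rates. They correspond to making no investment.

All nodes are infected at time $0$. Let $p_i(t)$ be the probability that $v_i$ is infected at time $t$. Let $\pi(t)$ be the probability, \emph{under the nominal rates}, that at least one node is infected at time $t$.

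We use the graphical construction of the process~\cite{Liggett}. Recovery marks appear at $v_i$ at rate $\delta_i$, and arrows from each current neighbor to $v_i$ appear at rate $\beta_i$, all as independent Poisson processes. An \emph{infection path} moves forward in time, changes node only along arrows, and meets no recovery mark. A node is infected at time $t$ if and only if it is reached by a path from an initially infected node. The process is stochastically increasing in the initial set and in the $\beta_i$, and decreasing in the $\delta_i$. In particular,
\begin{equation}\label{eq:basic}
p_i(t)\le\pi(t),\qquad \pi(t)\ge e^{-\ld t}
\end{equation}
for all admissible rates and all temporal networks.

\subsection{Problem Formulation}

\begin{definition}\label{def:bound}
Fix admissible rates. Let $z_0,h\in\mathbb R^N$ and, for each graph $G$, let $M(\cdot,G)$ be a locally integrable function with values in $\mathbb R^{N\times N}$. The system
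\begin{equation}\label{eq:system}
\frac{dz}{dt}=M(t,\mathcal G(t))z,\quad z(0)=z_0,\quad y=h^\top z
\end{equation}
is a \emph{linear bound} of dimension $N$ if $y(t)\ge p_1(t)$ for every temporal network and every $t$. It is \emph{positive} if $z_0\ge0$, $h\ge0$, and every $M(t,G)$ is Metzler. It is \emph{time-invariant} if $M(t,G)$ does not depend on $t$.
\end{definition}

Only one infection probability has to be bounded, so the definition covers systems that bound all the $p_i$ or their sum.

\begin{example}\label{ex:bounds}
The following are positive linear bounds.
\begin{itemize}
\item The system of~\cite{OguraHarada} has $N=n$ and $M(t,G)=\diag(\beta)A_G-\diag(\delta)$, where $A_G$ is the adjacency matrix.
\item Switching the second-order system of~\cite{OguraPreciado} according to the current graph gives a bound with $N=n^2$.
\item The constant $y=1$ is a bound with $N=1$. Thus a linear bound need not grow on any network.
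\item The forward equation of the Markov process has $N=2^n$ and gives $y=p_1$.
\end{itemize}
\end{example}

We ask for a very weak form of accuracy.

\begin{problem}\label{prb:dim}
Given $0<\epsilon<1/2$, find the least dimension of a positive linear bound that satisfies $y(T)<1-\epsilon$ on every temporal network with $\pi(T)\le\epsilon$.
\end{problem}

By~\eqref{eq:basic} and Example~\ref{ex:bounds}, this dimension is at most $2^n$.

\section{MAIN RESULTS}\label{sec:main}

Subsection~\ref{sub:dim} answers Problem~\ref{prb:dim}. We consider decay rates in Subsection~\ref{sub:decay} and return to resource allocation in Subsection~\ref{sub:alloc}. The statements hold uniformly over admissible rates.

\subsection{Exponential Lower Bound}\label{sub:dim}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $0<\epsilon<1/2$, there exist positive constants $c$, $C$, and $n_0$ with the following property. Let $n\ge n_0$, and consider a linear bound that either
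\begin{itemize}
\item is positive and has dimension $N\le e^{cn}$, or
\item has dimension $N\le e^{c\sqrt n}$.
\end{itemize}
Then there is $T_0\le C\log n\,\log(N+1)$ such that, for every integer $L\ge1$, some temporal network of duration $T=LT_0$ satisfies
\begin{equation*}
\pi(T)\le\epsilon^L,\qquad y(T)\ge(1-\epsilon)^L.
\end{equation*}
\end{theorem}

The case $L=1$ shows that the answer to Problem~\ref{prb:dim} is $e^{\Theta(n)}$. Large $L$ rules out multiplicative guarantees as well. Given $\theta>0$, choose $\epsilon$ with $\epsilon^\theta<1-\epsilon$. Then $y(T)/p_1(T)^\theta$ is unbounded over temporal networks on the same $n$ nodes.

\begin{example}
A moment closure of order $j$ has at most one variable for each joint state of at most $j$ nodes, so that $N\le(2en/j)^j$. If it is a positive linear bound and has the accuracy required in Problem~\ref{prb:dim}, then $j=\Omega(n)$.
\end{example}

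\subsection{Decay Rates}\label{sub:decay}

By~\eqref{eq:basic}, $\pi$ cannot decay faster than at rate $\ld$. For somewhat smaller systems, including all those of polynomial dimension, a linear bound can miss essentially all of this decay.

\begin{theorem}\label{thm:decay}
Let $0<\epsilon<1$ and $0<\alpha<1/2$. There exist positive constants $\nu$, $C$, and $n_0$ with the following property. Let $n\ge n_0$, and consider a positive linear bound of dimension $N\le\exp(n^\alpha)$. Then there is $0<T_0\le C\log n$ such that, for every integer $L\ge1$, some temporal network of duration $T=LT_0$ satisfies
\begin{equation*}
\pi(T)\le e^{-(1-\epsilon)\ld T},\qquad y(T)\ge e^{-T/n^\nu}.
\end{equation*}
If $\alpha<1/3$, the same holds without positivity.
\end{theorem}

The same limitation applies to spectral criteria on periodic networks.

\begin{corollary}\label{cor:periodic}
Suppose that the bound in Theorem~\ref{thm:decay} is time-invariant. Then there is a temporal network of some period $T$ such that $\pi(jT)\le e^{-(1-\epsilon)\ld jT}$ for all integers $j\ge1$, while the transition matrix of~\eqref{eq:system} over one period has spectral radius at least $e^{-2T/n^\nu}$.
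\end{corollary}

\subsection{Resource Allocation}\label{sub:alloc}

To guarantee $p_1(T)\le\bar J$, the method of~\cite{OguraHarada} searches for affordable rates with $y(T)\le\bar J$. Consider any method of this form. It is specified by one linear bound for each admissible choice of rates. We call this family \emph{monotone} if, on every temporal network, $y(T)$ is nondecreasing in each $\beta_i$ and nonincreasing in each $\delta_i$. The family used in~\cite{OguraHarada} is monotone.

\begin{corollary}\label{cor:alloc}
Consider a monotone family of linear bounds satisfying the hypotheses of Theorem~\ref{thm:main}. There is a temporal network on which
\begin{equation*}
p_1(T)\le\epsilon\quad\mbox{and}\quad y(T)\ge1-\epsilon
\end{equation*}
hold simultaneously for all admissible rates.
\end{corollary}

On this network, any requirement $\bar J\in[\epsilon,1-\epsilon)$ is met without investment, but the method declares it infeasible for every budget.

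\section{PROOF}\label{sec:proof}

We treat positive and general bounds together. Put
\begin{equation*}
\Lambda=\begin{cases}
\log(N+1)&\mbox{in the positive case,}\\
\log^2(N+1)&\mbox{in the general case.}
\end{cases}
\end{equation*}

\subsection{Two Preliminary Estimates}

The first lemma says that a low-rank function cannot separate intersecting pairs from disjoint pairs unless it is much larger somewhere else.

\begin{lemma}\label{lem:rank}
There is an absolute constant $C_0$ such that the following holds. Let $0<\gamma<1/2$, and let $W$ be a set of size $m\ge C_0\gamma^{-5}\Lambda$. There is a distribution $\mu$ on pairs $(S,R)$ of intersecting subsets of $W$ such that
\begin{equation}\label{eq:rank}
E_\mu[Y]\le\max_{S\cap R=\emptyset}Y(S,R)+\gamma\max_{S,R}Y(S,R)
\end{equation}
for every nonnegative function $Y(S,R)=\sum_{r=1}^Nf_r(S)g_r(R)$. Here $f_r$ and $g_r$ are nonnegative in the positive case and real in the general case.
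\end{lemma}

\begin{proof}
We may assume that $\max Y=1$.

\emph{Positive case.} Let $K=\lceil2/\gamma\rceil$, $w=\lfloor m/K\rfloor$, and $\eta=4\sqrt{\Lambda/w}$. For large $C_0$, we have $4K\eta\le\gamma/2$. Take disjoint sets $U_1,\dots,U_K\subset W$ of size $w$, and make the following choices independently and uniformly. Each element $j$ of these sets receives a side (left or right) and a bit $\xi_j$. One element $i_k$ of each $U_k$ is marked.

For $A,B\subset[K]$, let $S_A$ consist of the unmarked left elements with bit $1$ and the $i_k$ with $k\in A$. Let $R_B$ consist of the unmarked right elements with bit $1$ and the $i_k$ with $k\in B$. Then $S_A\cap R_B=\{i_k:k\in A\cap B\}$. We let $\mu$ be the law of $(S_{\{k\}},R_{\{k\}})$ for a uniform $k\in[K]$.

Define random vectors $P_{A,B}\in\mathbb R^N$ by
\begin{equation*}
P_{A,B}(r)=E[f_r(S_A)g_r(R_B)\mid\mbox{sides and marks}].
\end{equation*}
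They are nonnegative and have norm at most $1$. Given the sides and marks, $S_A$ and $R_B$ depend on disjoint sets of bits. Therefore
\begin{equation}\label{eq:factor}
P_{A,B}=F_AG_B
\end{equation}
for some nonnegative vectors $F_A$ and $G_B$. We claim that, for $k\notin A\cup B$,
\begin{equation}\label{eq:flip}
\begin{aligned}
E\|P_{A\cup\{k\},B}-P_{A,B}\|&\le\eta,\\
E\|P_{A,B\cup\{k\}}-P_{A,B}\|&\le\eta.
\end{aligned}
\end{equation}

To prove this, condition on all sides and on all marks other than $i_k$. Form $(S',R')$ in the same way as $(S_A,R_B)$, but with no mark in $U_k$. Given the bits, let $\Pi$ equal $r\in[N]$ with probability $f_r(S')g_r(R')$, and $0$ with the remaining probability. Let $Q_j^x$ be the law of $\Pi$ given $\xi_j=x$. Pinsker's inequality and the independence of the bits give
\begin{equation*}
\sum_{j\in U_k}\|Q_j^1-Q_j^0\|^2\le8\sum_{j\in U_k}I(\xi_j;\Pi)\le8\log(N+1),
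\end{equation*}
where $I$ is mutual information. If $i_k=j$ and $j$ is a left element, then $P_{A,B}$ and $P_{A\cup\{k\},B}$ are the restrictions of $Q_j^0$ and $Q_j^1$ to $[N]$. Averaging yields
\begin{equation*}
E\bigl[1_{\{i_k\text{ is left}\}}\|P_{A\cup\{k\},B}-P_{A,B}\|^2\bigr]\le8\Lambda/w.
\end{equation*}
The vectors $P_{A,B}$ do not depend on the side of $i_k$, so removing the indicator doubles the expectation. The first inequality in~\eqref{eq:flip} follows from Jensen's inequality, and the second is symmetric.

Write $P_0=P_{\emptyset,\emptyset}$, $P_{kl}=P_{\{k\},\{l\}}$, $P_*=P_{[K],[K]}$, and $e_k=(P_{kk}-P_0)_+$. Since $1-st\le|1-s|+|1-t|$ for $s,t\ge0$, equation~\eqref{eq:factor} shows, for $A'=A\cup\{l\}$, that
\begin{equation*}
(P_{A,A}-P_{A',A'})_+\le|P_{A',A}-P_{A,A}|+|P_{A,A'}-P_{A,A}|.
\end{equation*}
Adding one index at a time and using~\eqref{eq:flip}, we get $E\|(P_{kk}-P_*)_+\|\le2K\eta$. As $\max_ke_k\le P_*+\sum_k(P_{kk}-P_*)_+$, we obtain
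\begin{equation}\label{eq:max}
E\|\max\nolimits_ke_k\|\le1+2K^2\eta.
\end{equation}
For $k\ne l$, equation~\eqref{eq:factor} gives $P_{kk}P_{ll}=P_{kl}P_{lk}$ and thus $\min(P_{kk},P_{ll})\le\max(P_{kl},P_{lk})$. Hence $\min(e_k,e_l)\le|P_{kl}-P_0|+|P_{lk}-P_0|$, and~\eqref{eq:flip} gives
\begin{equation}\label{eq:min}
E\|\min(e_k,e_l)\|\le4\eta.
\end{equation}
Now $\sum_ke_k\le\max_ke_k+\sum_{k<l}\min(e_k,e_l)$. By~\eqref{eq:max} and~\eqref{eq:min},
\begin{equation*}
E_\mu[Y]-E[Y(S_\emptyset,R_\emptyset)]\le\frac1K\sum_kE\|e_k\|\le\frac1K+4K\eta\le\gamma.
\end{equation*}
This proves~\eqref{eq:rank} because $S_\emptyset$ and $R_\emptyset$ are disjoint.

\emph{General case.} We use a pattern matrix~\cite{Sherstov}. Let $w=\lfloor m/4\rfloor$, and regard $[w]\times[2]\times\{0,1\}$ as a subset of $W$. For $x\in\{0,1\}^{[w]\times[2]}$, $a\in[2]^w$, and $b\in\{0,1\}^w$, put
\begin{align*}
S_x&=\{(j,i,x_{j,i}):j\in[w],\ i\in[2]\},\\
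R_{a,b}&=\{(j,a_j,1-b_j):j\in[w]\}.
\end{align*}
Define $\zeta\in\{0,1\}^w$ by $\zeta_j=x_{j,a_j}+b_j\bmod2$. Then $|S_x\cap R_{a,b}|=\sum_j\zeta_j$. The $4^w\times4^w$ matrix $\tilde Y=[Y(S_x,R_{a,b})]$ has rank at most $N$ and entries in $[0,1]$, so its trace norm is at most $\sqrt N4^w$. Each value of $\zeta$ occurs at $8^w$ entries. Let $\phi(\zeta)$ be the average of those entries. We let $\mu$ be uniform on the pairs for which $\zeta$ is a unit vector.

Let $d=\lceil\log_2(16N/\gamma^2)\rceil$. Take any function $\psi$ on $\{0,1\}^w$ that has $\|\psi\|\le1$ and is orthogonal to all polynomials of degree less than $d$. Its Fourier coefficients satisfy $|\hat\psi(J)|\le2^{-w}$, and the matrix $\Psi=[\psi(\zeta)]$ equals $\sum_{|J|\ge d}\hat\psi(J)Z_J$. Here $Z_J$ is a Kronecker product of $w$ matrices of size $4\times4$. Its $j$th factor is the all-ones matrix if $j\notin J$, and is $[(-1)^{x_{j,a_j}+b_j}]$ if $j\in J$. The latter matrix has spectral norm $\sqrt8$ and zero row and column sums. Hence $\|Z_J\|_2=4^w2^{-|J|/2}$, and distinct $Z_J$ have orthogonal row spaces and orthogonal column spaces. It follows that $\|\Psi\|_2\le2^w2^{-d/2}$ and
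\begin{equation*}
\sum_\zeta\psi(\zeta)\phi(\zeta)=8^{-w}\operatorname{tr}(\Psi^\top\tilde Y)\le\sqrt N2^{-d/2}\le\gamma/4.
\end{equation*}
By linear programming duality, some multilinear polynomial $Q$ of degree less than $d$ satisfies $|Q-\phi|\le\gamma/4$ on $\{0,1\}^w$.

For $t\in[0,1]$, the value $Q(t,\dots,t)$ is an average of values of $Q$ on $\{0,1\}^w$, so its modulus is at most $2$. Its derivative at $t=0$ is the sum of $Q(\zeta)-Q(0)$ over the $w$ unit vectors $\zeta$. By Markov's inequality for polynomials, this derivative is at most $4d^2$. Therefore
\begin{equation*}
E_\mu[Y]-\phi(0)\le\gamma/2+4d^2/w\le\gamma
\end{equation*}
for large $C_0$. Since $\phi(0)$ is an average over disjoint pairs, we obtain~\eqref{eq:rank}.
\end{proof}

The second lemma says that a large clique passes the infection quickly and reliably.

\begin{lemma}\label{lem:clique}
There is a constant $C_1$ such that the following holds. Suppose that $\Cl(X)$ is present for a time $\tau$, where $|X|\ge m$ and $8\log n/(\lb m)\le\tau\le m$. Let $u,v\in X$ be distinct. If $u$ is infected at the start, then $v$ is infected at the end with probability at least $1-C_1/m$.
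\end{lemma}

\begin{proof}
By monotonicity, we may assume that only $u$ is infected at the start and that all nodes have the rates $\beta=\lb$ and $\delta=\ud$. By enlarging $C_1$, we may assume that $j=|X|\ge\max(2,8\delta/\beta)$. The number $x_t$ of infected nodes increases at rate $\beta x(j-x)$ and decreases at rate $\delta x$. Let $f(x)=(j-x)/x$ for $x\ge1$, and $f(0)=0$. The generator $\mathcal L$ of $x_t$ satisfies
\begin{equation*}
\mathcal Lf\le-\frac{\beta j}{2}f+2\delta(f+1)\le-\frac{\beta j}{4}f+2\delta.
\end{equation*}
Indeed, infections contribute $-\beta j(j-x)/(x+1)$ for $x\ge1$. Recoveries contribute $\delta j/(x-1)$ for $x\ge2$ and a nonpositive amount otherwise. Hence
\begin{equation*}
E[f(x_t)]\le(j-1)e^{-\beta jt/4}+8\delta/(\beta j),
\end{equation*}
which is $O(1/j)$ at $t=\tau$. Since $\Pr(x_t=1)\le E[f(x_t)]/(j-1)$,
\begin{equation*}
\Pr(x_\tau=0)=\delta\int_0^\tau\Pr(x_t=1)\,dt\le\frac{4\delta}{\beta j}+\frac{8\delta^2\tau}{\beta j(j-1)},
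\end{equation*}
which is also $O(1/j)$. By symmetry among the nodes of $X\setminus\{u\}$, the probability that $v$ is susceptible is at most $E[j-x_\tau]/(j-1)\le2\Pr(x_\tau=0)+2E[f(x_\tau)]$.
\end{proof}

\subsection{Relays and Gates}

The construction depends on positive integers $m$, $k$, $\ell$ and positive numbers $\lambda$, $\tau$, and $\gamma<1/2$. Define
\begin{gather*}
b=\Bigl\lfloor\frac m{2k}\Bigr\rfloor,\qquad
\sigma=\frac{2\lambda}{\lb b},\qquad
q=\frac{2\lambda\ub}{\lb k},\\
D=\ell\lceil\log_2(N^2+1)\rceil,\\
\kappa=\frac{C_1(2D+3\ell)}m+\ell(e^{-\lambda}+\ud\sigma).
\end{gather*}
We assume throughout that
\begin{equation}\label{eq:conditions}
\begin{gathered}
m\ge C_0\gamma^{-5}\Lambda,\qquad b\ge24k\log(N+1),\\
8\log n/(\lb m)\le\tau\le m,\qquad\kappa<1.
\end{gathered}
\end{equation}

Every set $W$ of $m$ nodes contains subsets $X_0,\dots,X_{N^2}$ with
\begin{equation}\label{eq:code}
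|X_a|=b,\qquad|X_a\cap X_{a'}|\le b/k\quad(a\ne a').
\end{equation}
To see this, regard $[b]\times[2k]$ as a subset of $W$ and take the graphs of independent uniform functions from $[b]$ to $[2k]$. By the Chernoff bound, a given pair violates~\eqref{eq:code} with probability at most $e^{-b/(6k)}\le(N+1)^{-4}$, and there are fewer than $(N+1)^4$ pairs. We fix one such family for each $W$.

Our networks are sequences of \emph{stages}. Stage $i$ uses three pairwise disjoint sets $H_{i-1}$, $W_i$, and $H_i$ of $m$ nodes each, and serves to carry the infection from $H_{i-1}$ to $H_i$. Sets may be reused in later stages. We require the last set $H_i$ to contain $v_1$, and we let $u_i$ be the node of largest index in $H_i$, so that $u_i\ne v_1$. There are two kinds of stages.
\begin{itemize}
\item A \emph{relay} with setting $(S,R)$, where $S,R\subset W_i$, consists of $\Cl(H_{i-1}\cup S)$ for a time $\tau$ and then $\Cl(R\cup H_i)$ for a time $\tau$. It is \emph{open} if $S\cap R\ne\emptyset$, and \emph{closed} otherwise.
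\item A \emph{gate} with setting $(a,a')$ uses the subsets~\eqref{eq:code} of $W_i$. It consists of $\Cl(H_{i-1}\cup X_a)$ for a time $\tau$, the star joining $u_i$ to the nodes of $X_{a'}$ for a time $\sigma$, and $\Cl(H_i)$ for a time $\tau$. It is \emph{open} if $a=a'$, and \emph{closed} otherwise.
\end{itemize}
A \emph{block} consists of $D$ relays followed by $\ell$ gates. It is \emph{obstructed} if one of its relays is closed or all its gates are closed. We consider a sequence of $B$ blocks with given node sets. Its duration $T$ and its switching times do not depend on the settings.

\begin{lemma}\label{lem:open}
If all stages are open, then $p_1(T)\ge(1-\kappa)^B$.
\end{lemma}

\begin{proof}
Choose nodes $o_i\in H_i\setminus\{u_i\}$, the last of which is $v_1$. Suppose that $o_{i-1}$ is infected at the start of stage $i$. We bound the probability that $o_i$ is susceptible at its end.

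For a relay, this probability is at most $2C_1/m$, by two applications of Lemma~\ref{lem:clique} through a node of $S\cap R$.

For a gate, Lemma~\ref{lem:clique} and Markov's inequality show that at least $b/2$ nodes of $X_a$ are infected when the star appears, except with probability $2C_1/m$. One of them then sends an arrow to $u_i$, except with probability $e^{-\lb\sigma b/2}=e^{-\lambda}$. The route along the first such arrow meets a recovery mark during the star with probability at most $\ud\sigma$. Finally, the last clique fails to carry the infection from $u_i$ to $o_i$ with probability at most $C_1/m$.

These bounds sum to $\kappa$ over a block, and the Markov property completes the proof.
\end{proof}

We call a relay \emph{passable} if it is open. We call a gate \emph{passable} if an arrow from $X_a\cap X_{a'}$ to $u_i$ appears during its star.

\begin{lemma}\label{lem:closed}
(i) If an infection path lies in the first clique of a stage at its start and in the last clique at its end, then the stage is passable. (ii) A closed gate is passable with probability at most $q$. The probability that all stages of an obstructed block are passable is at most $q^\ell$.
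\end{lemma}

\begin{proof}
A path cannot enter or leave a clique while the clique is present. In a relay, the path in (i) therefore lies in $(H_{i-1}\cup S)\cap(R\cup H_i)=S\cap R$ at the switching time. In a gate, it moves from $H_{i-1}\cup X_a$ to $H_i$ during the star, so its first jump there goes from $X_a\cap X_{a'}$ to $u_i$. This proves (i). By~\eqref{eq:code}, a closed gate is passable with probability at most $\ub\sigma b/k=q$. Different gates occupy disjoint time intervals and are thus independent, which gives (ii).
\end{proof}

The next proposition is the central step. It obstructs every block at little cost to the output.

\begin{proposition}\label{prop:hybrid}
For any linear bound of dimension $N$, the settings can be chosen so that every block is obstructed and
\begin{equation*}
y(T)\ge(1-\kappa)^B(1-2\gamma)^B.
\end{equation*}
\end{proposition}

\begin{proof}
Consider a gate, and let $\Phi_a$ be the transition matrix of~\eqref{eq:system} over its star when the set of leaves is $X_a$. The $N^2+1$ matrices $\Phi_0,\dots,\Phi_{N^2}$ are linearly dependent. Dividing a dependence by a coefficient of largest modulus, we find an index $a$ with
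\begin{equation}\label{eq:dependence}
\Phi_a=\sum_{a'\ne a}\theta_{a'}\Phi_{a'},\qquad|\theta_{a'}|\le1.
\end{equation}
Give each gate the setting $(a,a)$ for its own index $a$. Draw the settings of the relays independently from the distributions $\mu$ of Lemma~\ref{lem:rank}.

We now fix the relays one by one. At any point, let $\bar y$ be the expectation of $y(T)$ over the relays that are still random. Initially all stages are open, so $\bar y\ge(1-\kappa)^B$ by Lemma~\ref{lem:open} and Definition~\ref{def:bound}. It suffices to show that we can fix the relays of one block and obstruct it while multiplying $\bar y$ by at least $1-2\gamma$.

Take a random relay of the block, and let $Y(S,R)$ be the value of $\bar y$ when its setting is fixed to $(S,R)$. By independence,
\begin{equation*}
Y(S,R)=\tilde h^\top\Phi''(R)\,\Phi'(S)\,\tilde z.
\end{equation*}
Here $\Phi'(S)$ and $\Phi''(R)$ are the transition matrices over the two snapshots, $\tilde z$ is the expected state at the start of the relay, and $\tilde h^\top$ is $h^\top$ times the expected transition matrix from its end to time $T$. For a positive bound, all these factors are nonnegative. In either case $Y\ge0$, because $y(T)\ge p_1(T)$ on every network. Thus Lemma~\ref{lem:rank} applies with $E_\mu[Y]=\bar y$, and at least one of the following holds:
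\begin{enumerate}
\item[(a)] some closed setting has $Y\ge(1-2\gamma)\bar y$;
\item[(b)] some setting has $Y\ge2\bar y$.
\end{enumerate}
If (a) holds, we fix that setting, which obstructs the block. We then fix each remaining relay of the block to a maximizing setting. This does not decrease $\bar y$, and the block is finished. Otherwise, we fix the setting in (b) and move to the next relay.

Suppose that we have used (b) for all $D$ relays. Then $\bar y$ has grown by a factor of at least $2^D\ge N^{2\ell}$. Take a gate of the block, and let $\bar y_{a'}\ge0$ be the value of $\bar y$ when its setting is changed to $(a,a')$. This change affects only the star. The output is linear in the transition matrix of the star, so~\eqref{eq:dependence} gives
\begin{equation*}
\bar y=\sum_{a'\ne a}\theta_{a'}\bar y_{a'}\le N^2\max_{a'\ne a}\bar y_{a'}.
\end{equation*}
We can therefore close the gate while dividing $\bar y$ by at most $N^2$. After closing all $\ell$ gates in turn, the block is obstructed and $\bar y$ is at least its value before the block was treated.
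\end{proof}

\subsection{Proofs of the Main Results}

In bounding $\pi$ we use the nominal rates. If the epidemic survives until $T$, then every subinterval of $[0,T]$ is spanned by an infection path. These events are independent for disjoint intervals.

\begin{proofof}{Theorem~\ref{thm:main}}
Take three disjoint sets of size $m=\lfloor n/3\rfloor$. We use one as every $W_i$ and let the $H_i$ alternate between the other two, so that the last $H_i$ contains $v_1$. Set $B=L$, $\ell=1$, $\gamma=\epsilon/4$, and
\begin{equation*}
\lambda=\log\frac8\epsilon,\quad
k=\Bigl\lceil\frac{4\lambda\ub}{\epsilon\lb}\Bigr\rceil,\quad
\tau=\frac1\ld\log\frac{4n}\epsilon.
\end{equation*}
For $c\le1$ and large $n$, both $\Lambda$ and $\log(N+1)$ are at most $2cn$. Hence, if $c$ is small enough and $n$ is large enough, conditions~\eqref{eq:conditions} hold and $\kappa\le\epsilon/2$. A block lasts $T_0=2(D+1)\tau+\sigma=O(\log n\,\log(N+1))$. Proposition~\ref{prop:hybrid} gives a network of obstructed blocks with $y(T)\ge(1-\epsilon/2)^{2L}\ge(1-\epsilon)^L$.

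Fix a closed stage in a block. It is passable with probability at most $q\le\epsilon/2$. If it is not passable, then by Lemma~\ref{lem:closed}(i) any path spanning it stays at an isolated node throughout its first or its last snapshot. The probability that some node has no recovery mark during one of these two snapshots is at most $2ne^{-\ld\tau}=\epsilon/2$. So each block is spanned with probability at most $\epsilon$, and $\pi(T)\le\epsilon^L$.
\end{proofof}

To obtain fast decay, we use fresh nodes in successive stages. The stages can then be short, because they need not wait for earlier infections to clear.

\begin{proofof}{Theorem~\ref{thm:decay}}
Let $\alpha'=\alpha$ in the positive case and $\alpha'=2\alpha$ in the general case. Then $\Lambda=O(n^{\alpha'})$ and $\nu=(1-\alpha-\alpha')/11$ is positive. Set
\begin{gather*}
r=\lceil7/\epsilon\rceil,\quad\ell=\lceil r\log n\rceil,\quad s=D+\ell,\quad m=\Bigl\lfloor\frac n{2rs}\Bigr\rfloor,\\
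\gamma=n^{-2\nu},\quad\lambda=\log n,\quad k=\Bigl\lceil\frac{2e\lambda\ub}{\lb}\Bigr\rceil,\quad\tau=\frac{\log n}{2s\ld}.
\end{gather*}
Choose pairwise disjoint sets $H_0,W_1,H_1,\dots,H_{rs-1},W_{rs}$ with $v_1\in H_0$, and repeat them with period $rs$. We call one period, which has $r$ blocks of $s$ stages, a \emph{lap}. We take $L$ laps, so that $B=rL$.

We have $\log n\le s=O(n^\alpha\log n)$. Consequently,
\begin{gather*}
m=\Omega(n^{1-\alpha}/\log n),\qquad b=\Omega(n^{1-\alpha}/\log^2n),\\
\sigma=O(n^{\alpha-1}\log^3n),\qquad\kappa=O(n^{2\alpha-1}\log^4n)=o(\gamma).
\end{gather*}
Also, $\tau$ is both $\Omega(n^{-\alpha})$ and $O(1)$, and $\gamma^{-5}\Lambda=O(n^{1-\alpha-\nu})$. Since $\alpha<1/2$, conditions~\eqref{eq:conditions} hold for large $n$. A lap lasts
\begin{equation*}
T_0=2rs\tau+r\ell\sigma=(r\log n)/\ld+o(1).
\end{equation*}
For large $n$, Proposition~\ref{prop:hybrid} gives a network of obstructed blocks with $y(T)\ge e^{-4\gamma rL}\ge e^{-T/n^\nu}$.

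It remains to show that any lap of obstructed blocks satisfies
\begin{equation}\label{eq:lap}
\Pr(\mbox{some path spans the lap})\le e^{-(1-\epsilon)\ld T_0}.
\end{equation}
We have $q\le1/e$. By Lemma~\ref{lem:closed}(ii), except with probability $rq^\ell\le rn^{-r}$, every block has a stage that is not passable. Assume that this is so. Then at most $2s-2$ consecutive stages are passable.

We follow a spanning path through stages $1,\dots,rs-1$. All edges of stage $i$ lie within $V_i=H_{i-1}\cup W_i\cup H_i$. For $i<j\le rs-1$, we have $V_i\cap V_j\subset H_i$. Let $v$ be the starting node of the path. Suppose first that $v$ belongs to one of $V_1,\dots,V_{rs-1}$, and let $i=i(v)$ be the least such index. The path stays at $v$ until stage $i$. Let $j\ge i$ be the first stage at whose end the path is outside $H_j$, with $j=rs-1$ if there is none. By Lemma~\ref{lem:closed}(i), stages $i+1,\dots,j-1$ are passable, so $j\le i+2s-1$. If $j<rs-1$, then the path ends stage $j$ in $V_j\setminus H_j$ and is isolated during stages $j+1,\dots,rs-1$.

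Hence there is a node $v'$ such that $v$ has no recovery mark during stages $1,\dots,i(v)-1$, and $v'$ has none during stages $i(v)+2s,\dots,rs-1$. If $v$ belongs to none of $V_1,\dots,V_{rs-1}$, the same is true with $i(v)=1$ and $v'=v$. The two ranges are disjoint and together contain at least $(r-3)s$ stages, each lasting at least $2\tau$. For a given pair $(v,v')$, this event thus has probability at most $n^{3-r}$. Summing over the pairs, we bound the left side of~\eqref{eq:lap} by
\begin{equation*}
rn^{-r}+n^{5-r}\le n^{6-r}
\end{equation*}
for large $n$. Since $\ld T_0\le(r+1)\log n$ and $(1-\epsilon)(r+1)\le r-6$, inequality~\eqref{eq:lap} follows. Multiplying over the laps gives the bound on $\pi(T)$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:periodic}}
Let $\Sigma$ be the finite set of transition matrices of laps whose blocks are all obstructed, and let $\Sigma^L$ be the set of products of $L$ of its members. With $\rho$ denoting the spectral radius, the theorem of Berger and Wang~\cite{BergerWang} states that
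\begin{equation*}
\limsup_{L\to\infty}\max_{\Phi\in\Sigma^L}\rho(\Phi)^{1/L}
=\lim_{L\to\infty}\max_{\Phi\in\Sigma^L}\|\Phi\|_2^{1/L}.
\end{equation*}
The preceding proof gives, for every $L$, a matrix $\Phi\in\Sigma^L$ with $h^\top\Phi z_0\ge e^{-LT_0/n^\nu}$. So the right side is at least $e^{-T_0/n^\nu}$, and for some $L$ there is $\Phi\in\Sigma^L$ with $\rho(\Phi)\ge e^{-2LT_0/n^\nu}$. We repeat the corresponding $L$ laps periodically and apply~\eqref{eq:lap}.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:alloc}}
Apply Theorem~\ref{thm:main} with $L=1$ to the bound for the rates $(\beta_i,\delta_i)=(\lb,\ud)$. By monotonicity of the family, $y(T)\ge1-\epsilon$ on the resulting network for all admissible rates. By~\eqref{eq:basic}, $p_1(T)\le\pi(T)\le\epsilon$ for all of them.
\end{proofof}

\section{CONCLUSIONS}

We have shown that, for rates in fixed positive intervals, a positive switched linear system needs $e^{\Theta(n)}$ states to bound SIS epidemics informatively on all temporal networks. The conservatism of the convex certificate in~\cite{OguraHarada} therefore cannot be removed in the worst case by any positive linear bound of subexponential size.

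Our networks contain large cliques and brief contacts, so the results do not preclude good accuracy on sparse or empirical data. They also do not cover nonlinear bounds, simulation, or systems designed after the whole network has been seen. We do not know whether $e^{c\sqrt n}$ is optimal for general linear bounds, or whether the exponents $1/2$ and $1/3$ in Theorem~\ref{thm:decay} can be raised.

\end{document}
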